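\documentclass[letterpaper,10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{\LARGE\bf Feasibility and optimality in Newton-type optimization\\
decouple smoothly, but not analytically}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A recent vector Lyapunov function for sequential quadratic programming consists of value functions for constraint violation and optimality, each of which may grow at the expense of the other. We ask whether a better choice of functions removes this coupling. If the error of the reduced Hessian is invertible, we construct smooth value functions that both decrease at every step, the first superlinearly. For constraints with nondegenerate curvature, this condition is also necessary. For analytic problems, the second function can be chosen analytic, but the first generically cannot: unless the feasible set is affine, almost every rescaling of the constraints leads to a Taylor series that diverges, at a rate we determine. We also show that almost no polynomial problem admits a polynomial or semialgebraic certificate of this kind.
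\end{abstract}

\section{Introduction}
Continuous-time solvers for constrained optimization can attend to feasibility separately from optimality. Along the flows of \cite{tanabe,yamashita}, the constraint violation decays whatever happens to the cost, and \cite{karafyllis} built a global solver on two Lyapunov-like functions with such a triangular structure. Sequential quadratic programming is a discretization of a flow of this type \cite{goyens}. It does not inherit the structure, because a step along the tangent leaves a curved feasible set.

Analyses in discrete time therefore accept a coupling. Bai and Mei \cite{bai} estimated normal and tangential errors together and observed that the former decay much faster. Cunis and Kolmanovsky \cite{ck} introduced value functions for constraint violation and relative optimality and proved two dissipation inequalities, each with a cross gain from the other function. A suitably weighted sum is then a strict Lyapunov function. The linear rate itself is known from linearization \cite{messerer}. It appears not to have been asked whether the cross gains are a property of the algorithm or merely of the functions used to observe it.

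We show that the answer depends on which functions are admitted. With \emph{smooth} functions, both gains can be set to zero whenever the error of the reduced Hessian is uniformly invertible (Theorem~\ref{thm:smooth}). A method that converges only linearly thus satisfies a modified constraint superlinearly fast. The same is impossible for exact Hessians and curved constraints (Proposition~\ref{prop:necessity}). With \emph{analytic} functions, the two objectives behave differently. Optimality can still be decoupled (Proposition~\ref{prop:analytic}). For feasibility we obtain a dichotomy (Theorem~\ref{thm:dichotomy}): either the feasible set is affine and there was no coupling in the first place, or the modified constraint has a divergent Taylor series for almost every member of a family of equivalent formulations. Divergence rules out all subanalytic value functions, including sums of squares, and occurs for almost every polynomial problem (Corollary~\ref{cor:polynomial}).

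Our tools come from dynamical systems. The smooth construction adapts the graph transform and asymptotic phase of invariant manifold theory \cite{hps,fenichel} and the limit formula for conjugacies \cite{sternberg}. For analytic maps with invertible linearization, nonresonant slow manifolds are analytic \cite{cabre}; the Newton iteration escapes this result because its linearization is always singular. Divergent normalizations of particular singular maps of the plane appear in \cite{ruggiero}, and the type of growth we find is familiar from $q$-difference equations \cite{bezivin,zhang}. Deducing generic divergence from polynomial dependence on a parameter is an idea of Ilyashenko and P\'erez-Marco, see \cite{perez}. Our main step is to show that \emph{every} problem with a non-affine feasible set degenerates, under rescaling of its constraints, to a model whose series can be computed and diverges.

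\paragraph*{Notation}
Smooth means infinitely differentiable. A sequence of maps is \emph{uniformly smooth} if each derivative is bounded, independently of the index, on a common neighbourhood. The constant $C$ may change from line to line; neither $C$ nor $O(\cdot)$ depends on the iteration index. For a power series $h$, we denote by $h_{[j]}$ its homogeneous part of degree $j$ and by $\|h_{[j]}\|$ the largest absolute value of a coefficient of that part.

\section{Problem Statement}
Let $\varphi:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$ be smooth, with $m\ge1$ and $p=n-m\ge1$. We study the problem
\begin{align}\label{eq:problem}
 \min_x\ \varphi(x)\quad\text{subject to } g(x)=0
\end{align}
with feasible set $\Omega$ and Lagrange function $L(x,y)=\varphi(x)+\langle y,g(x)\rangle$. We place a solution at the origin, so that $g(0)=0$ and $\nabla L(0,\bar y)=0$ for some $\bar y$; derivatives of $L$ are taken in $x$. The Newton iteration is $x_{k+1}=\Phi_k(x_k)$, where $\Phi_k(x)=x+d$ and $d$ solves
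\begin{align}\label{eq:qp}
 \min_d\ \tfrac12\langle d,H_k(x)d\rangle+\nabla\varphi(x)d
 \quad\text{subject to } g(x)+\nabla g(x)d=0 .
\end{align}
The symmetric matrices $H_k(\cdot)$ are uniformly smooth; they may be constant. The iteration is \emph{stationary} if $H_k(\cdot)$ does not depend on $k$.

\begin{assumption}[Standing assumptions]\label{ass}
The derivative $\nabla g(0)$ is surjective. There exist constants $\mu>\gamma\ge0$ such that
\[
 \langle u,H_k(0)u\rangle\ge\mu\|u\|^2,\qquad
 |\langle u,(H_k(0)-\nabla^2L(0,\bar y))u\rangle|\le\gamma\|u\|^2
\]
for all $k$ and all $u$ in the tangent space $T=\ker\nabla g(0)$.
\end{assumption}

These are the conditions of \cite{ck}, imposed only at the solution and along $T$; on the other hand, we require more differentiability. The value functions of \cite{ck} are
\begin{align}\label{eq:v}
 v_1(x)=\|g(x)\|^2,\qquad
 v_2(x)=\sup_{\xi\in W}\{\varphi(x)-\varphi(\xi)\mid g(\xi)=g(x)\}
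\end{align}
for a neighbourhood $W$ of the solution. It is shown there that $v_2(x)=O(\|x\|^2)$ and, locally,
\begin{align}\label{eq:coupled}
\begin{aligned}
 v_1(x_{k+1})&\le(1-\vartheta_1)v_1(x_k)+\psi_1v_2(x_k),\\
 v_2(x_{k+1})&\le(1-\vartheta_2)v_2(x_k)+\psi_2v_1(x_k)
\end{aligned}
\end{align}
with positive constants. We are looking for value functions that achieve $\psi_1=\psi_2=0$.

By Assumption~\ref{ass}, $\nabla^2L(0,\bar y)$ is positive definite on $T$. Choose an isomorphism $Z:\mathbb R^p\to T$ with $Z^*\nabla^2L(0,\bar y)Z=I$ and a right inverse $Y$ of $\nabla g(0)$. We write $x=(t,b)$ for $x=Zt+Yb$, so that $g(x)=b+O(\|x\|^2)$. Define the symmetric matrices
\[
 B_k=Z^*H_k(0)Z,\qquad A_k=I-B_k^{-1}.
\]
Let $\rho$ be the supremum and $\nu$ the infimum of the moduli of the eigenvalues of all $A_k$.

\begin{lemma}[Local form]\label{lem:form}
We have $\rho\le\gamma/\mu<1$. The maps $\Phi_k=(F_k,G_k)$ are uniformly smooth and satisfy
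\begin{align}\label{eq:form}
 F_k(t,b)=A_kt+J_kb+O(\|x\|^2),\qquad G_k(t,b)=O(\|x\|^2)
\end{align}
with bounded matrices $J_k$.
\end{lemma}
\begin{proof}
If $B_kt=\beta t$ and $\|t\|=1$, then $|\beta-1|\le\gamma\|Zt\|^2\le\gamma\beta/\mu$, which bounds $\rho$. The solution of \eqref{eq:qp} and its multiplier $y$ satisfy
\begin{align}\label{eq:kkt}
 \begin{pmatrix}H_k(x)&\nabla g(x)^*\\ \nabla g(x)&0\end{pmatrix}
 \begin{pmatrix}d\\ y-\bar y\end{pmatrix}
 =-\begin{pmatrix}\nabla L(x,\bar y)\\ g(x)\end{pmatrix}.
\end{align}
The matrix has a uniformly bounded inverse near the origin, where the right-hand side vanishes. Hence $d$ is uniformly smooth and $O(\|x\|)$. To first order, the second row says that the $b$-component of $d$ is $-b$. If $b=0$, the first row multiplied by $Z^*$ says that the $t$-component of $d$ is $-B_k^{-1}t$.
\end{proof}

The condition $\nu>0$ means that the error $B_k-I$ of the reduced Hessian is uniformly invertible. It holds for $H_k=\beta I$ with large $\beta$ and for an exact Hessian with a fixed regularization $\beta I$, $\beta>0$. For the exact Hessian itself, $A_k=0$.

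\section{Modified Value Functions}
In this section we assume $\nu>0$ and construct two maps, which will replace the constraint and the tangential error.

Fix $r\in(\rho,1)$ and use the norm $|x|=\|t\|+K\|b\|$, where $K\ge1$ and $K\rho\ge\sup_k\|J_k\|$. The linear part of $\Phi_k$ then has norm at most $\rho$. We multiply the nonlinear part by $\chi(x/\varepsilon)$, where the smooth function $\chi$ equals one for $|x|\le1$ and zero for $|x|\ge2$, and keep the notation $\Phi_k$. The resulting maps are defined on $\mathbb R^n$ and are unchanged on $U=\{|x|<\varepsilon\}$. The derivatives of their nonlinear parts are bounded by $C\min\{|x|,\varepsilon\}$, with $C$ independent of $\varepsilon$. For small $\varepsilon$, therefore,
\begin{align}\label{eq:contraction}
 |\Phi_k(x)|\le r|x|\qquad\text{for all }x\in\mathbb R^n .
\end{align}
We also set $\Phi_k=\Phi_0$ for $k<0$. Both maps will be obtained as limits, whose smoothness follows from the next observation.

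\begin{lemma}[Smooth limits]\label{lem:limit}
Let $u_j$ be smooth maps on $U$ or on $\mathbb R^p$ with
\[
 \|u_{j+1}-u_j\|_{C^0}\le C^{j+1}r^{j(j-1)/2},\qquad \|u_j\|_{C^\ell}\le C_\ell^{\,j+1}
\]
for all $j,\ell$. Then $u_j$ converges in every $C^\ell$ norm, and the norms of the limit are bounded in terms of these constants and the domain.
\end{lemma}
\begin{proof}
By the interpolation inequality $\|u\|_{C^\ell}^2\le C'_\ell\|u\|_{C^0}\|u\|_{C^{2\ell}}$, the differences $u_{j+1}-u_j$ are summable in $C^\ell$.
\end{proof}

To verify the second hypothesis we use two consequences of the chain rule. A composition of $j$ uniformly smooth maps has derivatives of orders $1,\dots,\ell$ bounded by $C_\ell^{\,j}$. If a diffeomorphism has such bounds and its inverse has Lipschitz constant at most $C^j$, then the inverse has such bounds too.

\subsection{Modified constraint}
\begin{proposition}[Feasibility]\label{prop:feasibility}
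There exist uniformly smooth maps $h_k:\mathbb R^p\to\mathbb R^m$ with $h_k(t)=O(\|t\|^2)$ such that $\tilde g_k(t,b)=b-h_k(t)$ satisfies
\begin{align}\label{eq:gtilde}
 \|\tilde g_{k+1}(\Phi_k(x))\|\le C|x|\,\|\tilde g_k(x)\|
\end{align}
for all $x\in U$. For $k\ge1$, the construction of $h_k$ uses only $\Phi_0,\dots,\Phi_{k-1}$. For a stationary iteration, $h_k$ is independent of $k$.
\end{proposition}
\begin{proof}
Let $\mathcal G$ be the set of smooth maps $h:\mathbb R^p\to\mathbb R^m$ that have Lipschitz constant at most $\sqrt\varepsilon$ and vanish at $t=0$ and for $\|t\|\ge2\varepsilon$. For $h\in\mathcal G$, put $f(t)=F_k(t,h(t))$. The Lipschitz constant of $f-A_k$ is $O(\sqrt\varepsilon)$. For small $\varepsilon$, the map $f$ is thus a diffeomorphism of $\mathbb R^p$ with
\begin{align}\label{eq:bilip}
 \tfrac\nu2\|t-t'\|\le\|f(t)-f(t')\|\le r\|t-t'\| .
\end{align}
Hence $\Phi_k$ maps the graph of $h$ onto the graph of
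\[
 \Gamma_kh=G_k(\cdot,h(\cdot))\circ f^{-1}.
\]
This map vanishes at $t=0$ and for $\|t\|\ge2\varepsilon$, and $\|\nabla(\Gamma_kh)(t)\|\le C\min\{\|t\|,\varepsilon\}$. We now fix $\varepsilon$ so small that $\Gamma_kh\in\mathcal G$.

The map $G_k-(\Gamma_kh)\circ F_k$ vanishes on the graph of $h$ and has derivative $O(|x|)$. Integrating from $(t,h(t))$ to $x=(t,b)$, we obtain
\begin{align}\label{eq:key}
 \|b^+-(\Gamma_kh)(t^+)\|\le C|x|\,\|b-h(t)\|,\qquad (t^+,b^+)=\Phi_k(x),
\end{align}
for all $x\in\mathbb R^n$ and $h\in\mathcal G$.

Define $h_k^j=\Gamma_{k-1}\cdots\Gamma_{k-j}0$. Every point on the graph of $h_k^{j+1}$ is the end of an orbit $\xi_i=(t_i,b_i)$, $i=0,\dots,j$, under $\Phi_{k-j},\dots,\Phi_{k-1}$ that starts on the graph of $\hat h=\Gamma_{k-j-1}0$. Applying \eqref{eq:key} along this orbit gives
\[
 \|h_k^{j+1}(t_j)-h_k^j(t_j)\|\le C^j|\xi_0|\cdots|\xi_{j-1}|\,\|\hat h(t_0)\| .
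\]
The right-hand side is zero unless $\|t_0\|\le2\varepsilon$. In that case it is at most $C^{j+1}r^{j(j-1)/2}$ by \eqref{eq:contraction}.

Moreover, the graph of $h_k^j$ is parametrized by $t\mapsto\Phi_{k-1}\circ\dots\circ\Phi_{k-j}(t,0)$. By \eqref{eq:bilip}, the first component of this parametrization has an inverse with Lipschitz constant at most $(2/\nu)^j$. Thus $\|h_k^j\|_{C^\ell}\le C_\ell^{\,j+1}$. By Lemma~\ref{lem:limit}, the maps $h_k^j$ converge as $j\to\infty$ to uniformly smooth $h_k\in\mathcal G$. Passing to the limit in $h_{k+1}^{j+1}(F_k(t,h_k^j(t)))=G_k(t,h_k^j(t))$ shows that $h_{k+1}=\Gamma_kh_k$. In particular, $\nabla h_k(0)=0$ for all $k$, and \eqref{eq:key} becomes \eqref{eq:gtilde}. The last two claims follow from the definition of $h_k^j$.
\end{proof}

\subsection{Modified tangential error}
On the graph of $h_k$, the iteration reduces to $f_k(t)=F_k(t,h_k(t))$. This map satisfies \eqref{eq:bilip} and $\nabla f_k(0)=A_k$. After a correction of $t$, the same recursion holds off the graph.

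\begin{proposition}[Optimality]\label{prop:optimality}
There exist uniformly smooth maps $\tau_k:U\to\mathbb R^p$ such that
\begin{align}\label{eq:phase}
 \tau_{k+1}(\Phi_k(x))=f_k(\tau_k(x)),\qquad \|\tau_k(x)-t\|\le C\|\tilde g_k(x)\|
\end{align}
for all $x=(t,b)\in U$. For a stationary iteration, $\tau_k$ is independent of $k$.
\end{proposition}
\begin{proof}
Let $x_i=(t_i,b_i)$, $i\ge k$, be the iterates from $x_k=x$, and define
\[
 \tau_k^j(x)=f_k^{-1}\circ\dots\circ f_{k+j-1}^{-1}(t_{k+j}),\qquad \tau_k^0(x)=t .
\]
Since $F_i$ is Lipschitz continuous, $\|t_{i+1}-f_i(t_i)\|\le C\|\tilde g_i(x_i)\|$. By \eqref{eq:contraction}--\eqref{eq:bilip},
\[
 \|\tau_k^{j+1}(x)-\tau_k^j(x)\|\le C(2/\nu)^{j+1}\|\tilde g_{k+j}(x_{k+j})\|
 \le C^{j+1}r^{j(j-1)/2}\|\tilde g_k(x)\| .
\]
Apart from a projection, $\tau_k^j$ is a composition of $2j$ uniformly smooth maps, so Lemma~\ref{lem:limit} yields a uniformly smooth limit $\tau_k$. Summing the differences gives the inequality in \eqref{eq:phase}. The identity follows from $\tau_{k+1}^j\circ\Phi_k=f_k\circ\tau_k^{j+1}$.
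\end{proof}

\section{Decoupled Dissipation Inequalities}
We now take the value functions
\[
 \tilde v_{1,k}=\|\tilde g_k\|^2,\qquad \tilde v_{2,k}=\tfrac12\|\tau_k\|^2 .
\]
Since $(\tau_k,\tilde g_k)$ are local coordinates, these are exactly the functions \eqref{eq:v} of a \emph{modified problem}, namely, to minimize $\frac12\|\tau_k\|^2-\langle\bar y,\tilde g_k\rangle$ subject to $\tilde g_k=0$. It has the same solution, multiplier, and reduced Hessian as \eqref{eq:problem}, and $\tilde g_k=g+O(|x|^2)$.

\begin{theorem}[Smooth decoupling]\label{thm:smooth}
If $\nu>0$, then
\begin{align*}
 \tilde v_{1,k+1}(\Phi_k(x))&\le C|x|^2\,\tilde v_{1,k}(x),\\
 \tilde v_{2,k+1}(\Phi_k(x))&\le(\rho+C|x|)^2\,\tilde v_{2,k}(x),
\end{align*}
and $C^{-1}|x|^2\le\tilde v_{1,k}(x)+\tilde v_{2,k}(x)\le C|x|^2$ for all $k$ and $x\in U$.
\end{theorem}
\begin{proof}
The first inequality is \eqref{eq:gtilde}. The second follows from \eqref{eq:phase} and $\|f_k(\tau)\|\le\rho\|\tau\|+C\|\tau\|^2$. The quadratic bounds follow from $t=\tau_k+O(\|\tilde g_k\|)$ and $b=\tilde g_k+h_k(t)$.
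\end{proof}

Thus $\varkappa\tilde v_{1,k}+\tilde v_{2,k}$ is a strict Lyapunov function for \emph{every} weight $\varkappa>0$, on a neighbourhood that does not depend on the weight. Another consequence is that the iteration forgets an infeasible start superlinearly fast.

\begin{corollary}[Hidden superlinear convergence]\label{cor:hidden}
Let $\nu>0$. For every small $x_0$, there exists a unique point $x_0'\in\Omega$ near the origin such that the iterates from $x_0$ and $x_0'$ satisfy
\[
 \|\tilde g_k(x_k)\|+|x_k-x_k'|\le(C|x_0|)^{k+1}\rho^{k(k-1)/2}\qquad\text{for all }k\ge0 .
\]
\end{corollary}
\begin{proof}
From $|x_{k+1}|\le(\rho+C|x_k|)|x_k|$ and \eqref{eq:contraction} we get $|x_k|\le C\rho^k|x_0|$. The bound on $\tilde g_k(x_k)$ then follows from \eqref{eq:gtilde}. The restriction of $\tau_0$ to $\Omega$ is a local diffeomorphism, so $\tau_0(x_0')=\tau_0(x_0)$ determines a feasible $x_0'=O(|x_0|)$. By \eqref{eq:phase}, $\tau_k(x_k')=\tau_k(x_k)$ for all $k$, and hence $|x_k-x_k'|\le C(\|\tilde g_k(x_k)\|+\|\tilde g_k(x_k')\|)$. For any other feasible start, the values of $\tau_k$ differ by at least a positive multiple of $(\nu/2)^k$, by \eqref{eq:bilip}.
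\end{proof}

Theorem~\ref{thm:smooth} requires $\nu>0$, and its value functions depend on the matrices $H_k$. Both features are forced by the curvature of the feasible set, that is, by the $\mathbb R^m$-valued bilinear form $Q=\nabla^2g(0)[Z\,\cdot\,,Z\,\cdot\,]$. We call $Q$ \emph{nondegenerate} if $Q[u,\cdot]=0$ implies $u=0$.

\begin{proposition}[Necessity]\label{prop:necessity}
Let $\hat g_k=g+O(|x|^2)$ be twice continuously differentiable, with $\nabla^2\hat g_k(0)$ bounded in $k$. Suppose that, for each $k$,
\begin{align}\label{eq:weak}
 \|\hat g_{k+1}(\Phi_k(x))\|^2\le C\|\hat g_k(x)\|^2+o(|x|^4).
\end{align}
\begin{enumerate}
\item[(a)] If $Q$ is nondegenerate, then $\nu>0$. If some $A_k=0$, then $Q=0$.
\item[(b)] If \eqref{eq:weak} remains true with the same maps when $H_k$ is multiplied by any scalar near one, then $Q=0$.
\end{enumerate}
\end{proposition}
\begin{proof}
Put $Q_k=\nabla^2(g-\hat g_{k+1})(0)[Z\,\cdot\,,Z\,\cdot\,]$. The zero set of $\hat g_k$ is a graph $x=Zt+O(\|t\|^2)$. On it, $\Phi_k(x)=ZA_kt+O(\|t\|^2)$ and $g(\Phi_k(x))=\frac12\nabla^2g(0)[d,d]+O(\|t\|^3)$. By \eqref{eq:weak}, the quadratic terms of $\hat g_{k+1}(\Phi_k(x))$ vanish. Polarization gives
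\begin{align}\label{eq:second}
 Q_k[A_kt,A_kt']=Q[B_k^{-1}t,B_k^{-1}t']\qquad\text{for all }t,t' .
\end{align}
If $A_k=0$, this says that $Q=0$. If $u$ is a unit eigenvector of $A_k$ with eigenvalue $\lambda$, it gives $\|Q[u,\cdot]\|\le C|\lambda|$, which proves (a). For (b), replace $B_k$ by $B_k/\sigma$ and take $t=t'=B_ku$. Then $Q_k[B_ku-\sigma u,B_ku-\sigma u]=\sigma^2Q[u,u]$ for all $u$ and all $\sigma$ near one, and hence for all $\sigma$. Setting $\sigma=0$ gives $Q_k=0$, and so $Q=0$.
\end{proof}

For smooth data, the proof in \cite{ck} gives $\psi_1=O(\varepsilon^2)$ on a ball of radius $\varepsilon$. Any gain $\psi_1=o(\varepsilon^2)$ implies \eqref{eq:weak}. If $Q\ne0$, no such modification of the constraint can therefore improve the order $\varepsilon^2$ for exact Hessians, or if it must be chosen without knowing $H_k$.

\section{Analyticity \& Divergence}
From now on, the iteration is stationary, $\varphi$, $g$, and $H$ are analytic, and $\nu>0$. We drop the index $k$ and choose $Z$ such that $A=\operatorname{diag}(\lambda_1,\dots,\lambda_p)$ with $|\lambda_1|=\nu$. The construction above used a cutoff function, and we ask whether it can be avoided.

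\subsection{Optimality}
\begin{proposition}[Analytic value of optimality]\label{prop:analytic}
There exists an analytic map $\tau$ with $\tau(0)=0$ and $\partial_t\tau(0)=I$ such that $\|\tau(\Phi(x))\|\le(\rho+C|x|)\|\tau(x)\|$ near the origin.
\end{proposition}
\begin{proof}
Choose $\ell\ge2$ with $r^\ell\le\nu/4$. Let $\hat h$ be the Taylor polynomial of $h$ of degree $\ell$, and put $\hat g(t,b)=b-\hat h(t)$. The analytic map $\hat g\circ\Phi$ has derivative zero at the origin. By \eqref{eq:gtilde}, its restriction to the graph of $\hat h$ is $O(\|t\|^{\ell+1})$. Hence
\begin{align}\label{eq:truncated}
 \|\hat g(\Phi(x))\|\le C|x|\,\|\hat g(x)\|+C|x|^{\ell+1}
\end{align}
on a \emph{complex} ball. If the ball is small, then \eqref{eq:contraction} holds on it, and induction gives $\|\hat g(x_j)\|\le Cr^{\ell j}|x_0|$ for the complex iterates $x_j=(t_j,b_j)$.

The map $\hat f=F(\cdot,\hat h(\cdot))$ has a local holomorphic inverse with Lipschitz constant $2/\nu$, and $\|t_{j+1}-\hat f(t_j)\|\le C(\nu/4)^j|x_0|$. Backward induction on $i\le j$ yields
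\[
 \|\hat f^{-(j-i)}(t_j)-t_i\|\le C\sum_{l\ge i}(2/\nu)^{l-i+1}(\nu/4)^l|x_0|\le C|x_0| .
\]
So $\hat f^{-j}(t_j)$ is defined and holomorphic for $x_0$ in a ball independent of $j$. Consecutive terms differ by at most $C2^{-j}$. The limit $\tau$ is therefore holomorphic, real for real arguments, and satisfies $\tau\circ\Phi=\hat f\circ\tau$. Each term vanishes at the origin and has $t$-derivative $A^{-j}A^j=I$ there. The inequality follows from $\nabla\hat f(0)=A$.
\end{proof}

By \eqref{eq:truncated}, polynomial corrections of the constraint reduce the other gain to $\psi_1=O(\varepsilon^{2\ell})$ for any $\ell$. We will see that, in general, they cannot reduce it to zero.

\subsection{The obstruction for feasibility}
Since we aim at a negative result, we ask as little as possible of the value function.

\begin{definition}[Decoupled feasibility function]
A continuous function $w\ge0$ is a \emph{decoupled feasibility function} if, near the origin, its zero set is a $C^1$ manifold through the origin with tangent space $T$ there, and $w(\Phi(x))\le Cw(x)$ for some constant $C$.
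\end{definition}

The function $\tilde v_1$ is an example. Its zero set is the graph of $h$, which satisfies the invariance equation
\begin{align}\label{eq:invariance}
 h(F(t,h(t)))=G(t,h(t)).
\end{align}
By \eqref{eq:form}, the terms of degree $j$ in \eqref{eq:invariance} express $h_{[j]}(At)$ through $h_{[2]},\dots,h_{[j-1]}$. Thus \eqref{eq:invariance} has a unique formal solution without constant and linear terms, the \emph{invariant series}. For fixed $A$, its coefficients are polynomials in the other Taylor coefficients of $\Phi$. We prove in the Appendix that
\begin{align}\label{eq:upper}
 \limsup_{j\to\infty}\ j^{-2}\log\|h_{[j]}\|\le\tfrac12\log(1/\nu).
\end{align}
We say that a series has \emph{maximal growth} if the corresponding lower limit is at least $\frac12\log(1/\nu)$. In view of \eqref{eq:upper}, the invariant series then satisfies
\[
 \|h_{[j]}\|=\nu^{-j^2/2+o(j^2)},
\]
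which exceeds every power of $j!$.

\begin{proposition}[Obstruction]\label{prop:obstruction}
Suppose that the invariant series diverges.
\begin{enumerate}
\item[(a)] No decoupled feasibility function is subanalytic. In particular, none is polynomial, semialgebraic, or analytic.
\item[(b)] If $m=1$, the only analytic function $w$ with $|w(\Phi(x))|\le o(1)\,|w(x)|$ as $x\to0$ is $w=0$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) The zero set of a decoupled feasibility function $w$ is locally invariant. It is the graph of a $C^1$ map $\hat h$ with $\hat h(0)=0$ and $\nabla\hat h(0)=0$. The map $\hat f=F(\cdot,\hat h(\cdot))$ is a local diffeomorphism, and \eqref{eq:gtilde} gives
\[
 \|(\hat h-h)(\hat f(t))\|\le C\|t\|\,\|(\hat h-h)(t)\| .
\]
By induction, $\hat h-h=O(\|t\|^j)$ for every $j$.

If $w$ is subanalytic, so is $\sigma\mapsto\hat h(\sigma u)$, $\sigma\ge0$, for each $u\in\mathbb R^p$. A continuous subanalytic function of one variable has a convergent Puiseux expansion \cite{bierstone}, which here must be $\sum_jh_{[j]}(u)\sigma^j$. The closed sets $\{u\mid\|h_{[j]}(u)\|\le M^j\text{ for all }j\}$, $M\in\mathbb N$, therefore cover $\mathbb R^p$. By Baire's theorem, one of them contains a cube. A polynomial of degree $j$ that is bounded by $M^j$ on a fixed cube has coefficients bounded by $C^j$. Hence the series converges, a contradiction.

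(b) Let $M(\sigma)$ be the maximum of $|w(t,h(t))|$ over $\|t\|\le\sigma$. By \eqref{eq:bilip}, $M(\nu\sigma/2)\le o(1)M(\sigma)$ as $\sigma\to0$, so $M(\sigma)=O(\sigma^j)$ for every $j$. The invariant series is thus a formal solution of $w(t,b(t))=0$. By Artin's theorem \cite{artin}, a formal solution of an analytic equation agrees to any prescribed order with a convergent one. If $w\ne0$, there are only finitely many convergent solutions with $b(0)=0$, because each gives an irreducible factor $b-b(t)$ of the germ $w$. The invariant series would have to be one of them.
\end{proof}

\begin{example}[A hyperbola]\label{ex}
Minimize $\frac12t^2$ subject to $(1+t)b-t^2=0$, using $H=\operatorname{diag}((1-\lambda)^{-1},0)$ with $0<|\lambda|<1$. Assumption~\ref{ass} holds, and the iteration is
\begin{align}\label{eq:example}
 t^+=\lambda t,\qquad (1+t)\,b^+=(1-\lambda)\,tb+(2\lambda-1)\,t^2 .
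\end{align}
The invariant series $\sum_j\beta_jt^j$ satisfies $\lambda^2\beta_2=2\lambda-1$ and $\lambda^j\beta_j=(1-\lambda-\lambda^{j-1})\beta_{j-1}$ for $j\ge3$. Hence
\[
 \beta_j=-\lambda^{1-j(j+1)/2}\prod_{i=1}^{j-1}(1-\lambda-\lambda^i).
\]
If $\lambda+\lambda^i=1$ for some $i\ge1$, as for $\lambda=1/2$ or $\lambda=(\sqrt5-1)/2$, the series terminates and yields a polynomial decoupled feasibility function. For every other $\lambda$, it has maximal growth. In both cases the deviation of $b$ from an invariant graph is multiplied by $(1-\lambda)t/(1+t)$ at each step. The exponent in Corollary~\ref{cor:hidden} is therefore sharp.
\end{example}

\subsection{Divergence is the rule}
By \eqref{eq:kkt}, the iteration is determined by $L(\cdot,\bar y)$, $H$, and $g$. When we \emph{replace} $g$ by a map $g'=g+O(|x|^2)$, we also replace $\varphi$ by $\varphi+\langle\bar y,g-g'\rangle$ and keep $H$. This preserves $L(\cdot,\bar y)$, Assumption~\ref{ass}, and $A$. The next lemma transfers divergence from a limit of such replacements.

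\begin{lemma}[Transfer]\label{lem:transfer}
Let $N\ge2$ be an integer and let $g_s=g+O(|x|^2)$, $s\in\mathbb R$, be analytic maps whose Taylor coefficients are polynomials in $s$. Suppose that the Taylor coefficients of
\[
 (u,\eta)\mapsto s^Ng_s(u/s,\eta/s^N)
\]
are polynomials in $1/s$, and let $g_\infty$ be the series obtained for $1/s=0$. Consider the model problem of minimizing $\frac12\|u\|^2$ subject to $g_\infty(u,\eta)=0$, with the matrix $\operatorname{diag}(B,0)$. If its invariant series has maximal growth, then so has the invariant series for $g_s$, for all $s$ outside a set of Hausdorff dimension zero.
\end{lemma}
\begin{proof}
At the origin, the matrix in \eqref{eq:kkt} does not depend on $s$. The Taylor coefficients of $\Phi$, and hence those of the invariant series $h(\cdot\,;s)$, are therefore polynomials in $s$.

Now substitute $t=u/s$ and $b=\eta/s^N$, multiply the constraint by $s^N$, and multiply $L(\cdot,\bar y)-L(0,\bar y)$ and the quadratic term of \eqref{eq:qp} by $s^2$. This merely expresses the same iteration in new coordinates. The new data have Taylor coefficients that are polynomials in $1/s$. At $1/s=0$ they are the data of the model problem; for instance, the blocks of $H$ become $H_{tt}$, $s^{1-N}H_{tb}$, and $s^{2-2N}H_{bb}$. At the origin, the new matrix in \eqref{eq:kkt} has determinant $\pm\det B$, independently of $s$, and $A$ is unchanged. Hence the homogeneous parts $s^{N-j}h_{[j]}(\cdot\,;s)$ of the new invariant series are polynomials in $1/s$. Their values at $1/s=0$ are the parts $h^\infty_{[j]}$ of the invariant series of the model.

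For each large $j$, some coefficient of $h_{[j]}(\cdot\,;s)$ is thus a polynomial in $s$ of degree $j-N$ whose leading coefficient has modulus $\|h^\infty_{[j]}\|$. Let $E_j$ be the set of real $s$ within distance $e^{-\sqrt j}$ of one of its complex roots. Factoring the polynomial, we find
\[
 \|h_{[j]}(\cdot\,;s)\|\ge e^{-j^{3/2}}\|h^\infty_{[j]}\|\qquad\text{for }s\notin E_j .
\]
This gives maximal growth unless $s$ lies in infinitely many $E_j$. The set of such $s$ has Hausdorff dimension zero, since $\sum_jje^{-\delta\sqrt j}<\infty$ for every $\delta>0$.
\end{proof}

We can now state our main result. The replacements in its second part change neither the feasible set near the solution nor the cost on that set.

\begin{theorem}[Dichotomy]\label{thm:dichotomy}\leavevmode
\begin{enumerate}
\item[(a)] The function $v_1$ is a decoupled feasibility function if and only if $\Omega$ is affine near the origin. In that case, $v_1(\Phi(x))\le C|x|^2v_1(x)$.
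\item[(b)] Suppose that $\Omega$ is not affine near the origin. Fix an integer $q\ge(1-\lambda_1)^{-1}$ and replace $g$ by $(1+st_1)^qg$. For all real $s$ outside a set of Hausdorff dimension zero, the invariant series has maximal growth.
\item[(c)] Suppose that $\lambda_1+\lambda_1^i\ne1$ for all $i\ge1$, and replace $g$ by $g+P$. For Lebesgue-almost every homogeneous quadratic map $P:\mathbb R^n\to\mathbb R^m$, the invariant series has maximal growth.
\end{enumerate}
For these $s$ and $P$, a smooth decoupled feasibility function exists, but no subanalytic one.
\end{theorem}
\begin{proof}
Write $\Omega$ locally as a graph $b=\omega(t)$ with $\omega(t)=O(\|t\|^2)$. Then
\begin{align}\label{eq:factor}
 g(t,b)=M(t,b)\,(b-\omega(t))
\end{align}
for an analytic matrix $M$ with $M(0)=I$.

(a) From a feasible point, the step is tangent to $\Omega$, that is, $b^+=\omega(t)+\nabla\omega(t)(t^+-t)$. If $\omega=0$, then $g\circ\Phi$ vanishes for $b=0$. Since its derivative is $O(|x|)$, the claimed inequality follows from \eqref{eq:factor}. Otherwise, let $\omega_{[N]}$ be the lowest nonzero part of $\omega$. Then $b^+-\omega(t^+)=R(t)+O(\|t\|^{N+1})$, where
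\[
 R(t)=\omega_{[N]}(t)+\nabla\omega_{[N]}(t)(A-I)t-\omega_{[N]}(At).
\]
The coefficient of a monomial $t^\alpha$ in $R$ is its coefficient in $\omega_{[N]}$ multiplied by
\[
 (1-\lambda^\alpha)-\sum_i\alpha_i(1-\lambda_i),\qquad\text{where }\lambda^\alpha=\prod_i\lambda_i^{\alpha_i}.
\]
As $N\ge2$, this factor is negative, by repeated use of $1-\xi\xi'<(1-\xi)+(1-\xi')$ for $\xi,\xi'\in(-1,1)$. Thus $R\ne0$, and $\Omega$ is not locally invariant.

(b) By \eqref{eq:factor}, the maps $g_s=(1+st_1)^qg$ have the form required in Lemma~\ref{lem:transfer}, with $N$ as above and
\[
 g_\infty(u,\eta)=(1+u_1)^q\,\zeta,\qquad \zeta=\eta-\omega_{[N]}(u).
\]
In the model problem, the cost determines the step in $u$ and the linearized constraint determines the step in $\eta$. With $a=q(1-\lambda_1)\ge1$, this gives
\[
 u^+=Au,\qquad \zeta^+=R(u)+\frac{a\,u_1}{1+u_1}\,\zeta .
\]
The series $\zeta(u)=h^\infty(u)-\omega_{[N]}(u)$ therefore satisfies
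\[
 (1+u_1)\big(\zeta(Au)-R(u)\big)=a\,u_1\,\zeta(u)
\]
and has no terms of degree less than $N$. Pick a monomial $u^\alpha$ with coefficient $c\ne0$ in $R$. Let $c_i\in\mathbb R^m$ be the coefficient of $u^\alpha u_1^i$ in $\zeta$, and put $\pi_i=\lambda^\alpha\lambda_1^i$. Comparing coefficients yields
\[
 \pi_0c_0=c,\qquad \pi_1c_1=ac_0,\qquad \pi_{i+1}c_{i+1}=(a-\pi_i)c_i\quad(i\ge1).
\]
Since $|\pi_i|\le\nu^i$ and $a-\pi_i\ge1-\rho$, we obtain $\|c_i\|\ge\|c\|(1-\rho)^i\nu^{-i(i+1)/2}$. The model has maximal growth, and Lemma~\ref{lem:transfer} applies.

(c) Let $e_1$ be the first unit vector of $\mathbb R^p$, and let $\omega$ now refer to the constraint $g+P$. For all $P$ outside a proper affine subspace, $\omega_{[2]}(e_1)\ne0$. For such $P$, consider $g_s=g+P+st_1b$ with $N=2$. Then
\[
 g_\infty(u,\eta)=(1+u_1)\eta-\omega_{[2]}(u).
\]
Along the $u_1$-axis, the model iteration is \eqref{eq:example} with $\lambda=\lambda_1$ and with the last term multiplied by $\omega_{[2]}(e_1)$. The coefficient of $u_1^j$ in its invariant series is $\beta_j\omega_{[2]}(e_1)$, so that series has maximal growth. By Lemma~\ref{lem:transfer}, the exceptional $P$ form a null set on almost every line in the direction of the quadratic map $t_1b$. They form a Borel set, so Fubini's theorem proves (c).

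The final assertion follows from Theorem~\ref{thm:smooth} and Proposition~\ref{prop:obstruction}.
\end{proof}

\begin{remark}
The exceptional set in (b) can be nonempty. In Example~\ref{ex} with $\lambda=1/2$, it contains $s=0$.
\end{remark}

Lastly, fix a constant matrix $H$ and a degree $D\ge2$. Polynomial problems of degree at most $D$ with a stationary solution at the origin are parametrized, up to a constant in the cost, by $\bar y$, the nonconstant coefficients of $g$, and the nonlinear coefficients of $\varphi$. The case $D=2$ is that of quadratically constrained quadratic programs.

\begin{corollary}[Polynomial problems]\label{cor:polynomial}
Almost every such problem that satisfies Assumption~\ref{ass} has a smooth decoupled feasibility function, but no subanalytic one.
\end{corollary}
\begin{proof}
Use the nonlinear coefficients of $L(\cdot,\bar y)$ as parameters in place of those of $\varphi$; this shear preserves Lebesgue measure. For fixed $\nabla g(0)$, a given number is an eigenvalue of $A$ only for a null set of matrices $\nabla^2L(0,\bar y)$. We may therefore exclude zero and the countably many roots of $\lambda+\lambda^i=1$, $i\ge1$. Choose $Z$ and $Y$ measurably in $\nabla g(0)$ and $\nabla^2L(0,\bar y)$. Theorem~\ref{thm:dichotomy}(c), applied to the quadratic coefficients of $g$, and Fubini's theorem complete the proof.
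\end{proof}

\section{Conclusion}
When the error of the reduced Hessian is uniformly invertible, the coupling in \eqref{eq:coupled} disappears once the value functions are taken from a smoothly modified problem. For analytic data, the gain from constraint violation to optimality can be removed by an analytic function. The opposite gain can be reduced to any order, but for generic curved constraints it cannot be removed by any subanalytic function. Polynomial certificates for these algorithms must thus, in general, retain a cross term as in \cite{ck}. Our results are local and concern equality constraints. We leave open how to characterize the exceptional problems whose invariant series converges.

\appendix[Growth of the Invariant Series]
We prove \eqref{eq:upper} by applying the graph transform, without cutoff, on shrinking complex balls. Fix $\theta\in(0,\nu)$ and let $D_i\subset\mathbb C^p$ be the open ball of radius $\varepsilon\theta^i$, with $\varepsilon$ small.

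Suppose that $u$ is holomorphic on $D_i$, vanishes at zero, and has Lipschitz constant at most $\sqrt\varepsilon$. Put $f=F(\cdot,u(\cdot))$. Then $f-A$ has Lipschitz constant at most $\nu-\theta$. By the contraction principle, $f$ has a holomorphic inverse $D_{i+1}\to D_i$ with Lipschitz constant at most $1/\theta$. Hence $\Gamma u$ has on $D_{i+1}$ the properties that $u$ has on $D_i$.

For two such maps $u,u'$, the inverses differ by at most $C\sup_{D_i}\|u-u'\|$. Since $\nabla G(x)=O(|x|)$, it follows that
\[
 \sup_{D_{i+1}}\|\Gamma u-\Gamma u'\|\le C\theta^i\sup_{D_i}\|u-u'\| .
\]
The iterates $h^i=\Gamma^i0$ thus satisfy $\sup_{D_i}\|h^i-h^{i-1}\|\le C^i\theta^{i^2/2}$.

For real $t$, inequality \eqref{eq:gtilde} and induction give $h^j-h=O(\|t\|^{j+2})$. Hence $h_{[j]}=\sum_{i=1}^j(h^i-h^{i-1})_{[j]}$. By Cauchy's estimates,
\[
 \|h_{[j]}\|\le C^j\sum_{i=1}^j\theta^{i^2/2-ij}\le j\,C^j\,\theta^{-j^2/2}.
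\]
Letting $j\to\infty$ and then $\theta\to\nu$ proves \eqref{eq:upper}.

\end{document}
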